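# The Price of Never Merging: Limits of Learned Nested Sparse Embeddings on Smooth Convex Functions

Claude

*Autonomous unpublished manuscript*

## Abstract

BAxUS optimizes a function on $[-1,1]^D$ in a growing sequence of sparse subspaces. It ties the input coordinates together in $d$ bins and enlarges the subspace by splitting bins, so that earlier observations stay inside it. The splits are random, and the authors of BAxUS expect gains from learning the subspace instead. We determine these gains for smooth convex objectives and methods that observe exact gradients. If $D$ exceeds a constant multiple of $d\ln^4(ed)$, the best worst-case regret with $d$ bins is of order $1/\ln^2(ed)$. The lower bound holds for randomized methods with any number of evaluations, already on quadratics. A deterministic splitting rule attains it. By contrast, regret $O(1/d^2)$ is possible if either sparsity or nestedness is given up. More generally, with $s$ real nonzero entries per input coordinate, the optimal regret is of order $1/K^2$ for $K=s\ln(ed/s)$, provided $D$ exceeds a constant multiple of $dK^4$.

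## 1 Introduction

Many methods for high-dimensional Bayesian optimization fit their surrogate model in a subspace of small *target dimensionality* $d$. BAxUS, due to Papenmeier, Nardi, and Poloczek [1], lets this subspace grow during the run. Its subspaces are *sparse*: each input coordinate copies one target coordinate, up to a sign. They are also *nested*: bins of tied coordinates are split but never merged, so earlier observations remain usable.

The theory in [1] shows that balanced random bins maximize the worst-case probability of containing an optimum, among sparse embeddings drawn independently of the objective. The discussion in [1] suggests that learning the target space from data could do substantially better. There appears to be much room for this. For a smooth convex function, an optimum rounded to $d$ levels lies in a sparse subspace with $d$ bins and has regret $O(1/d^2)$.

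We show that in high dimension no nested method can guarantee to find such a subspace. The evaluations needed to locate it use up exponentially many bins. Our contributions concern convex functions with Lipschitz gradient and are as follows.

1. **A lower bound.** Suppose all but $q$ of a method's evaluations lie in one $d$-dimensional embedding with $s$ nonzero entries per input coordinate. Put $K=q+s\ln(ed/s)$. If $D\ge C(d+q)K^4$, the method has worst-case regret $\Omega(1/K^2)$. This holds even if it is randomized, sees exact gradients, and learns both the positions and the values of the nonzero entries.
2. **A matching method.** With exact gradients, a deterministic method has regret $O(1/K^2)$ in every dimension. For the bins of BAxUS, it takes one accelerated gradient step per round of splitting.
3. **An exponential separation.** For small $\varepsilon$ and sufficiently large $D$, a nested sparse method with gradients needs $\exp(\Theta(\varepsilon^{-1/2}))$ bins to reach regret $\varepsilon$. Target dimensionality $O(\varepsilon^{-1/2})$ suffices if the subspaces need only be sparse, or only be nested.

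Section 2 gives the setting and earlier work. Section 3 states the bounds and the splitting rule, Section 4 compares embedding schemes, and Section 5 discusses limitations. Proofs are in the appendices.

## 2 Background

Let $\mathcal X=[-1,1]^D$. Let $\mathcal F_D$ be the class of convex differentiable functions $f:\mathbb R^D\to\mathbb R$ with

$$\|\nabla f(x)-\nabla f(x')\|\le \tfrac1D\|x-x'\|.$$

Unmarked norms are Euclidean norms or operator norms. The factor $1/D$ only fixes the scale, so that the curvature times the squared radius of $\mathcal X$ is one. The *regret* of $x\in\mathcal X$ is $f(x)-\min_{\mathcal X}f$. The letters $c$ and $C$ denote positive absolute constants.

**Linear embeddings.** HeSBO [2] introduced sparse sign embeddings to Bayesian optimization. ALEBO [3] uses a dense subspace intersected with the box. BAxUS [1] balances the bins of HeSBO and nests the subspaces. More recently, DSEBO [4] adapts the rate at which nested Gaussian embeddings grow. In all these methods the directions are random rather than learned.

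**Lower bounds for first-order methods.** In high dimension, the optimal error after $T$ gradient queries is of order $1/T^2$ [5, 6]. Simchowitz [7] proved this lower bound for randomized methods on quadratics, using a deformed Wigner matrix. That work is the closest predecessor of our hard instance. Further bounds for quadratics and linear systems appear in [8–10]. These results count queries. The gradients of a quadratic on a $d$-dimensional subspace are determined by $d+1$ queries, so counting queries gives a bound of order $1/d^2$ at best in our setting. Other lower bounds restrict the method's memory [11] or the length of the oracle's answers [12]. We restrict only where the queries lie.

**Refinement and quantization.** Cut pursuit [13] uses gradients to refine a partition of the coordinates in problems with a total variation penalty. Lin, Kostina, and Hassibi [14] retain accelerated rates on strongly convex functions with a fixed number of bits per coordinate and step. They evaluate gradients along the unquantized trajectory, whereas our evaluation points must themselves lie in the sparse subspace.

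## 3 Learned nested embeddings

### 3.1 Observation-preserving methods

A *method* queries finitely many points of $\mathcal X$ and receives $f(x)$ and $\nabla f(x)$ at each of them. Its queries and its decision to stop are Borel functions of a random seed and of the earlier answers. Its output is its last query. There is no limit on the number of queries, on memory, or on computation.

**Definition 1 ($s$-sparse embedding).** A matrix $S\in\mathbb R^{d\times D}$ is *$s$-sparse* if every column has at most $s$ nonzero entries. Its target space is $\operatorname{range}(S^\top)$.

**Definition 2 (Observation-preserving method).** Let $1\le s\le d$ and $q\ge0$ be integers. A method is a *$(d,s,q)$-method* if, in every run on a function in $\mathcal F_D$, all but at most $q$ of its queries lie in the target space of one $s$-sparse matrix $S\in\mathbb R^{d\times D}$. The matrix may depend on the entire run.

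A method that works in nested sparse subspaces and ends with at most $d$ bins is a $(d,1,0)$-method, however it chooses its splits. The case $s=d$ allows arbitrary subspaces. Throughout, we write

$$K=q+s\ln(ed/s),$$

so that $s+q\le K\le d+q$.

### 3.2 The lower bound

**Theorem 1 (Regret of observation-preserving methods).** *There are absolute constants $c,C>0$ with the following property. If $D\ge C(d+q)K^4$, there is a distribution on quadratic functions in $\mathcal F_D$ under which every $(d,s,q)$-method has regret at least $c/K^2$ with probability at least $0.99$.*

Counting subspaces cannot prove this alone, because a good sparse subspace always exists. The proof also uses the order in which the method discovers its directions.

Our quadratic is built from a Gaussian symmetric matrix $W$. In the order of discovery, the restriction of $W$ to the explored space is close to $M+M^\top$ for a strictly triangular contraction $M$. We show that such a matrix permits regret $\varepsilon$ only if its quadratic form is large in $\Omega(\varepsilon^{-1/2})$ orthogonal directions. Counting then shows that no $s$-sparse target space, extended by $q$ directions, contains more than $O(K)$ of these.

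### 3.3 An optimal splitting strategy

Algorithm 1 modifies the accelerated method of Auslender and Teboulle [15]. It rounds the auxiliary sequence to a grid whose width adapts to the recent movement of each coordinate, in the spirit of Jayant's adaptive quantizer [16]. Put $\alpha_t=t(t+1)/2$, and let $\operatorname{clip}$ be the projection onto $\mathcal X$.

> **Algorithm 1 (Gradient-driven splitting).**
> Start with one bin, $x_0=z_0=\hat z_0=0$, and grid widths $\Delta_{0,i}=1$. For $t=1,\dots,T$:
>
> 1. Query $v_t=(\alpha_{t-1}x_{t-1}+t\hat z_{t-1})/\alpha_t$.
> 2. Set $z_t=\operatorname{clip}\big(z_{t-1}-\frac{tD}{21}\nabla f(v_t)\big)$.
> 3. For each $i$, let $\Delta_{t,i}$ be the smallest number $2^j$, $j\in\mathbb Z$, that is at least $\max\{\Delta_{t-1,i}/2,\ |z_{t,i}-z_{t-1,i}|/4\}$. Let $\hat z_{t,i}$ be a nearest multiple of $\Delta_{t,i}$ to $z_{t,i}$.
> 4. Split every bin according to the value of $(\Delta_{t,i},\hat z_{t,i})$.
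> 5. Set $x_t=(\alpha_{t-1}x_{t-1}+t\hat z_t)/\alpha_t$.
>
> Query and return $x_T$.

Every query is a convex combination of the vectors $\hat z_t$ computed so far. It is therefore constant on each current bin.

**Theorem 2 (Matching upper bound).**

*(a) For every $f\in\mathcal F_D$, Algorithm 1 has at most $196^t$ bins after round $t$, and $x_T$ has regret at most $26/T^2$.*

*(b) There is an absolute constant $C$ such that, for all $D$, $1\le s\le d$, and $q\ge0$, some deterministic $(d,s,q)$-method has regret at most $C/K^2$ on every $f\in\mathcal F_D$.*

In the range of Theorem 1, doubling the number of bins is thus worth a constant number of unrestricted gradient queries.

**Corollary 1 (Number of bins).** *Let $d^*(\varepsilon,D)$ be the least $d$ for which some $(d,1,0)$-method has expected regret at most $\varepsilon$ on every $f\in\mathcal F_D$. For $D\ge3$ and $\varepsilon$ below an absolute constant,*

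$$\min\Big\{e^{c/\sqrt\varepsilon},\ \frac{cD}{\ln^4D}\Big\}\le d^*(\varepsilon,D)\le\min\big\{e^{C/\sqrt\varepsilon},\ D\big\}.$$

The consistency proof for BAxUS relies on eventually reaching the input dimension. Corollary 1 shows that learned splits cannot essentially avoid this. Regret equal to a small constant times $1/\ln^2D$ already requires $\Omega(D/\ln^4D)$ bins.

## 4 Comparison with other embedding schemes

The exponential cost arises only when sparsity and nestedness are required together.

**Proposition 1 (Random, dense, and re-binned embeddings).**

*(a) If a subspace of dimension $d\le D$ is drawn independently of the objective, its best feasible point has expected regret at least $(1-d/D)/2$ for some $f\in\mathcal F_D$.*

*(b) Some $(d,d,0)$-method has regret at most $26/d^2$ on every $f\in\mathcal F_D$.*

*(c) For $d\ge2$, some method has regret at most $12/(d-1)^2$ on every $f\in\mathcal F_D$, although each of its queries has at most $d$ distinct coordinate values.*

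Part (c) is a variant of the known stability of gradient descent under inexact oracles [17]. The table summarizes the results for methods with gradients, in the range of Theorem 1.

| Target spaces of dimension $d$ | Worst-case regret |
|---|---|
| Drawn independently of $f$, as in BAxUS | $\Omega(1)$ |
| Learned, nested, $1$-sparse | $\Theta(1/\ln^2(ed))$ |
| Learned, nested, $s$-sparse | $\Theta\big(1/(s\ln(ed/s))^2\big)$ |
| Learned, nested, dense | $\Theta(1/d^2)$ |
| Learned, $1$-sparse, bins reassigned freely | $O(1/d^2)$ |

Theorem 1 also covers restarts. A method that uses $r$ separate chains with $d$ bins each is an $(rd,r,0)$-method, so the theorem applies to it with $K=r\ln(ed)$.

## 5 Discussion

With gradients, learning the splits improves the worst-case regret on smooth convex functions from a constant to order $1/\ln^2 d$. In high dimension, no choice of splits, signs, or real weights does better. A polynomial rate requires leaving this model, for example by merging bins or by using a much denser embedding.

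The lower bound applies in particular to methods that see only function values. The matching method needs gradients, so we do not claim tightness for derivative-free optimization. Our constants are large, and the bounds describe scaling rather than performance at benchmark sizes. Nonlinear embeddings, including those that clip infeasible points to the box, are outside Definition 2.

The hard functions have high effective dimensionality. Suppose instead that $f$ depends on $d_e$ coordinates and belongs to $\mathcal F_{d_e}$ as a function of them. Deleting the inactive columns of $S$ shows that Theorem 1 holds with $d_e$ in place of $D$, even if the method is told which coordinates are active.

We leave open whether the factor $\ln^4D$ in Corollary 1 can be removed, and what the optimal rate is for nonsmooth convex functions.

## Appendix A. Proof of the lower bound

### A.1 Tools and the hard instance

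Let $N=\lfloor D/2\rfloor\ge D/3$. Let $W$ be a symmetric $N\times N$ matrix from the Gaussian orthogonal ensemble (GOE). Its entries on and above the diagonal are independent centered Gaussians, with variance $2/N$ on the diagonal and $1/N$ elsewhere. Its law is invariant under orthogonal conjugation. Besides Gaussian concentration, we use three published results.

- **Kashin's theorem [18].** There are an absolute constant $\kappa>0$ and a matrix $A\in\mathbb R^{N\times D}$ with orthonormal rows such that $\|A^\top z\|_1\ge\kappa\sqrt D\|z\|$ for all $z$. The left side is the support function of $A\mathcal X$, so $A\mathcal X$ contains the centered ball of radius $\kappa\sqrt D$. We fix such an $A$.
- **Gaussian matrix bounds [19, Theorems II.11 and II.13].** For $t>0$, $\Pr(\|W\|>2+t)\le2e^{-Nt^2/4}$. Let $G$ be an $N'\times k$ matrix, $k\le N'$, with independent $\mathcal N(0,1/N)$ entries. Then $\mathbb E\|G\|\le(\sqrt{N'}+\sqrt k)/\sqrt N$. If $N'=N$, then with probability at least $1-2e^{-Nt^2/2}$ all singular values of $G$ are within $\sqrt{k/N}+t$ of $1$.
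- **Warren's theorem [20].** A list of $h\ge p$ real polynomials of degree at most $2$ in $p$ variables attains at most $(8eh/p)^p$ sign vectors in $\{\pm1\}^h$.

Set

$$n=d+q+1,\qquad m=\lceil7000K\rceil,\qquad T=400m,\qquad\gamma=\frac1{10T^2},\qquad\lambda=2+15\gamma.$$

Since $1\le K\le d+q$, a sufficiently large constant $C$ in Theorem 1 ensures

$$\max\{n,T\}\le\gamma^2N\qquad\text{and}\qquad nm\le D.\tag{1}$$

Fix a unit vector $e_1\in\mathbb R^N$ and define

$$F(z)=1-2\langle e_1,z\rangle+\langle z,(\lambda I-W)z\rangle,\qquad f(x)=\frac{\kappa^2}{10T}\,F\Big(\frac{\sqrt T}{\kappa\sqrt D}Ax\Big).$$

The Hessian of $f$ is $\frac1{5D}A^\top(\lambda I-W)A$. Since $\lambda\le5/2$, we have $f\in\mathcal F_D$ whenever $\|W\|\le\lambda$. As $x$ ranges over $\mathcal X$, the argument of $F$ covers the ball of radius $\sqrt T$.

### A.2 Explored subspaces have a triangular form

Call an orthonormal sequence $e_1,\dots,e_k$ *adaptive* if each $e_{i+1}$ is a Borel function of $We_1,\dots,We_i$ and of a seed independent of $W$. Write $E=[e_1,\dots,e_k]$. Let $\Pi_i$ be the orthogonal projection onto the complement of $e_1,\dots,e_i$. The conditioning step in the next proof is standard [21, 22].

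**Lemma 1.** *Let $e_1,\dots,e_k$ be adaptive, with $k\le\gamma^2N$. With probability at least $1-3e^{-\gamma^2N/2}$, both of the following hold.*

*(a) $E^\top WE=M+M^\top+Z$, where $M$ is strictly lower triangular, $\|M\|\le1$, and $\|Z\|\le15\gamma$.*

*(b) For all $i$, $|\langle e_i,We_i\rangle|\le5\gamma$ and $\|\Pi_iWe_i\|\ge1-5\gamma$.*

*Proof.* We claim that, given the seed and $We_1,\dots,We_{i-1}$, the matrix $\Pi_{i-1}W\Pi_{i-1}$ is a GOE matrix on the range of $\Pi_{i-1}$, with the same entry variances as $W$. This is clear for $i=1$.

Suppose it holds for $i$, and complete the known vector $e_i$ to an orthonormal basis of that range. By orthogonal invariance, the following are conditionally independent:

$$\langle e_i,We_i\rangle\sim\mathcal N(0,2/N),\qquad\Pi_iWe_i\sim\mathcal N(0,\Pi_i/N),\qquad\Pi_iW\Pi_i.$$

The last is again a GOE matrix. The first two, together with the past, determine $We_i$, because $\langle e_j,We_i\rangle=\langle We_j,e_i\rangle$ for $j<i$. This proves the claim for $i+1$.

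Define an upper triangular $k\times k$ matrix $R$. Put $R_{ii}=\langle e_i,We_i\rangle/\sqrt2$, and let the entries $R_{ji}$ with $j<i$ be fresh independent $\mathcal N(0,1/N)$ variables. Set

$$g_i=\Pi_iWe_i+\sum_{j\le i}R_{ji}e_j.$$

Condition on the past, including the earlier columns of $R$. Then $R_{1i},\dots,R_{ii}$ are independent $\mathcal N(0,1/N)$ variables, and $g_i\sim\mathcal N(0,I/N)$. Hence $G=[g_1,\dots,g_k]$ has independent $\mathcal N(0,1/N)$ entries, and so does the upper triangle of $R$. We do not need independence between $G$ and $R$.

With probability at least $1-2e^{-\gamma^2N/2}$, the singular values of $G$ lie in $[1-2\gamma,1+2\gamma]$. Filling the lower triangle of $R$ with independent Gaussians and applying Jensen's inequality gives $\mathbb E\|R\|\le2\gamma$. By Gaussian concentration, $\|R\|\le3\gamma$ with probability at least $1-e^{-\gamma^2N/2}$.

Assume both events. Then $|\langle e_i,We_i\rangle|\le3\sqrt2\gamma\le5\gamma$ and $\|\Pi_iWe_i\|\ge\|g_i\|-\|R\|\ge1-5\gamma$. This is (b).

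Let $M_0$ be the strictly lower triangular part of $E^\top WE$. By construction $E^\top G=M_0+R$, so $\|M_0\|\le1+5\gamma$. Take $M=M_0/(1+5\gamma)$. Then $\|M_0-M\|\le5\gamma$, and the diagonal of $E^\top WE$ has norm at most $5\gamma$. This gives (a). ∎

### A.3 Small error forces many large directions

The next lemma is the main step. It is related to the inequality of Haagerup and de la Harpe [23], by which a nilpotent contraction with numerical radius near $1$ must have a large nilpotency order. We need a different conclusion, since the order may be nearly as large as $D$ in our setting.

**Lemma 2.** *Let $M\in\mathbb R^{k\times k}$ be strictly lower triangular with $\|M\|\le1$, and let $m\ge1$ be an integer. Suppose that some $a\in\mathbb R^k$ satisfies*

$$\Phi(a):=1-2a_1+2\|a\|^2-2\langle a,Ma\rangle\le\frac1{100m}.$$

*Then there are orthonormal vectors $u_1,\dots,u_m\in\mathbb R^k$ with $\langle u_l,Mu_l\rangle\ge1/2$ for all $l$.*

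*Proof.* Put $\theta=1/(100m)$. Let $b$ be the first standard basis vector and let $r=a-Ma-b$. The first row of $M$ vanishes, so $b$ is orthogonal to the range of $M$. Expanding gives

$$\Phi(a)=\|r\|^2+\big(\|a\|^2-\|Ma\|^2\big)\qquad\text{and}\qquad\Phi(a)=1+2\langle a,r\rangle.$$

The first identity gives $\|r\|\le\sqrt\theta\le0.1$. The second then gives

$$\|a\|^2\ge\frac{(1-\theta)^2}{4\theta}>20m.\tag{2}$$

Let $P_t$ project onto the first $t$ coordinates, with $P_0=0$, and define $\ell_t=(I-P_t)(b+MP_ta)$. We have $\|b+MP_ta\|^2\le1+\|P_ta\|^2$. By triangularity,

$$P_t(b+MP_ta)=P_t(b+Ma)=P_t(a-r).$$

Therefore, whenever $\|P_ta\|^2\le20m$,

$$\|\ell_t\|^2\le1+\|P_ta\|^2-\|P_t(a-r)\|^2\le1+2\|P_ta\|\,\|r\|<2.$$

For such a $t$ and any $t'>t$, consider the block $v=(P_{t'}-P_t)a$. Triangularity gives $\langle v,M(I-P_{t'})a\rangle=0$, so

$$\|v\|^2=\langle v,b+Ma+r\rangle=\langle v,Mv\rangle+\langle v,\ell_t+r\rangle.$$

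Since $\|\ell_t+r\|\le2$, we obtain

$$\langle v,Mv\rangle\ge\|v\|^2-2\|v\|.\tag{3}$$

For $t'=t+1$ the left side is zero, because $M$ has zero diagonal. Thus

$$|a_{t+1}|\le2\quad\text{whenever }\|P_ta\|^2\le20m.\tag{4}$$

Now cut $a$ into consecutive blocks, closing each block as soon as its squared norm reaches $16$. Suppose $l-1<m$ blocks have been closed, each with squared norm below $20$. By (2), another block closes. Just before its last entry, the whole prefix has squared norm below $20(l-1)+16\le20m$. By (4), the new block also has squared norm below $20$.

We thus obtain $m$ blocks $v_1,\dots,v_m$ with disjoint supports. Each has norm at least $4$ and satisfies (3). The vectors $u_l=v_l/\|v_l\|$ have the required property. ∎

### A.4 Sparse embeddings contain few large directions

Let $\mathcal Y$ be the set of $N\times m$ matrices with orthonormal columns that have the form

$$Y=AS^\top U+BV.\tag{5}$$

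Here $S\in\mathbb R^{d\times D}$ is $s$-sparse, and $B\in\mathbb R^{N\times(q+1)}$, $U\in\mathbb R^{d\times m}$, $V\in\mathbb R^{(q+1)\times m}$ are arbitrary.

**Lemma 3.** *With probability at least $1-e^{-D}$, either $\|W\|>5/2$ or $\operatorname{tr}(Y^\top WY)\le3m/4$ for all $Y\in\mathcal Y$.*

*Proof.* The parameters in (5) are unbounded, so we build a net with Dudley's random separation argument [24].

Fix $s$ allowed positions in each column of $S$. There are $\binom ds^D\le e^{KD}$ choices. For each choice, the entries of $Y$ are polynomials of degree at most $2$ in $p$ variables, where by (1)

$$p=sD+N(q+1)+nm\le(s+q+2)D\le3KD.$$

Suppose this part of $\mathcal Y$ contains $J=2^{15p}$ matrices at pairwise Frobenius distance greater than $\sqrt m/10$. All have Frobenius norm $\sqrt m$, so their pairwise angles exceed $1/10$. A uniformly random hyperplane through the origin therefore separates a given pair with probability at least $1/(10\pi)>1/32$.

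Take $h=700p$ independent such hyperplanes. Since $J^2e^{-h/32}<1$, with positive probability they contain none of the matrices and separate all pairs. This yields $h$ polynomials of degree at most $2$ that attain $J$ sign vectors. Warren's theorem allows at most $(5600e)^p<2^{15p}$, a contradiction.

Taking a maximal separated set for each choice of positions, we obtain a deterministic $\sqrt m/10$-net of $\mathcal Y$ of size at most $e^{KD}2^{45KD}\le e^{34KD}$. For a fixed net point $Y'$, we have $\operatorname{tr}(Y'^\top WY')\sim\mathcal N(0,2m/N)$. This exceeds $m/4$ with probability at most $e^{-mN/64}\le e^{-35KD}$. Hence, with probability at least $1-e^{-D}$, the trace is at most $m/4$ on the whole net.

Finally, let $\|W\|\le5/2$ and let $Y'$ be a net point nearest to $Y\in\mathcal Y$. Then

$$\operatorname{tr}(Y^\top WY)-\operatorname{tr}(Y'^\top WY')=\langle Y-Y',W(Y+Y')\rangle_F\le\frac{\sqrt m}{10}\cdot\frac52\cdot2\sqrt m=\frac m2.\qquad∎$$

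### A.5 Proof of Theorem 1

**The minimum is small.** Apply Lemma 1 to the Lanczos sequence of length $T$, given by $e_{i+1}=\Pi_iWe_i/\|\Pi_iWe_i\|$. In this basis $E^\top WE$ is tridiagonal. By Lemma 1(b), its diagonal entries are at least $-5\gamma$, and the entries next to the diagonal are at least $1-5\gamma$.

Put $a_i=1-i/T$ for $0\le i\le T$, and let $z^\circ=\sum_{i=1}^Ta_ie_i$. Then $\|z^\circ\|^2\le T/3$, so $z^\circ$ corresponds to a point of $\mathcal X$. Moreover,

$$F(z^\circ)\le\sum_{i=0}^{T-1}(a_i-a_{i+1})^2+30\gamma\|z^\circ\|^2\le\frac1T+10\gamma T=\frac2T.\tag{6}$$

**The method defines an adaptive sequence.** Fix a $(d,s,q)$-method. We construct a second adaptive sequence, of length $n$, again starting from $e_1$.

Given $We_1,\dots,We_i$, we can compute $f(x)$ and $\nabla f(x)$ whenever $Ax\in\operatorname{span}(e_1,\dots,e_i)$. Simulate the method until its first query $x$ with $\Pi_iAx\ne0$, and set $e_{i+1}=\Pi_iAx/\|\Pi_iAx\|$. If there is no such query, choose $e_{i+1}$ by Gram–Schmidt from the standard basis. This construction is defined for every $W$, whether or not $f$ is convex.

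Assume that $\|W\|\le\lambda$, that the conclusion of Lemma 1 holds for both sequences, and that the conclusion of Lemma 3 holds. By (1), these events hold together with probability at least $1-9e^{-T/2}>0.99$.

Since $f\in\mathcal F_D$, all but $q$ queries lie in $\operatorname{range}(S^\top)$ for some $s$-sparse $S$. Let $H$ be the span of $e_1$ and of $Ax$ for all queries $x$. Then $H$ lies in the sum of $\operatorname{range}(AS^\top)$ and a space of dimension at most $q+1$. In particular $k=\dim H\le n$, and the first $k$ vectors of our sequence form a basis $E$ of $H$. Passing to leading principal submatrices shows that Lemma 1(a) holds for this $E$.

**The output has a large value.** Let $z=Ea$ be the argument of $F$ at the method's output. Since $\lambda=2+15\gamma$ and $\|Z\|\le15\gamma$,

$$F(z)=1-2a_1+\lambda\|a\|^2-\langle a,(M+M^\top+Z)a\rangle\ge\Phi(a).$$

Suppose $F(z)\le1/(100m)=4/T$. Let $u_1,\dots,u_m$ be the vectors from Lemma 2, and put $Y=E[u_1,\dots,u_m]$. Its columns are orthonormal and lie in $H$, so $Y\in\mathcal Y$. However,

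$$\operatorname{tr}(Y^\top WY)\ge m(1-15\gamma)>3m/4,$$

contradicting Lemma 3. Hence $F(z)>4/T$. Together with (6), this shows that the regret exceeds

$$\frac{\kappa^2}{10T}\cdot\frac2T=\frac{\kappa^2}{5T^2}\ge\frac c{K^2}.$$

The distribution in the theorem is the law of $f$ conditioned on $\|W\|\le\lambda$. Our good event is contained in this event, so conditioning can only increase its probability. ∎

## Appendix B. Proof of the upper bound

### B.1 A rounded projection step

Let $z,u\in\mathcal X$, $g\in\mathbb R^D$, and $z^+=\operatorname{clip}(z-g)$. Let $\hat z^+$ agree with $z^+$ in every coordinate where $|z_i^+|=1$. Then

$$\langle g,\hat z^+-u\rangle\le\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac14\|z^+-z\|^2+\|\hat z^+-z^+\|^2.\tag{7}$$

To see this, note first that the projection inequality gives

$$\langle g,z^+-u\rangle\le\langle z-z^+,z^+-u\rangle=\tfrac12\|z-u\|^2-\tfrac12\|z^+-u\|^2-\tfrac12\|z^+-z\|^2.$$

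In each coordinate, either $\hat z_i^+=z_i^+$ or $g_i=z_i-z_i^+$. Therefore

$$\langle g,\hat z^+-z^+\rangle=\langle z-z^+,\hat z^+-z^+\rangle\le\tfrac14\|z^+-z\|^2+\|\hat z^+-z^+\|^2.$$

Adding the two bounds proves (7).

### B.2 Regret of Algorithm 1

By induction, every grid width is a power of two that is at most $1$. Each grid therefore contains $\pm1$. Hence $\hat z_t\in\mathcal X$, and (7) applies to every step. Put

$$Q=\sum_{t=1}^T\|z_t-z_{t-1}\|^2,\qquad Q'=\sum_{t=1}^T\|\hat z_t-z_t\|^2.$$

Step 3 gives $\Delta_{t,i}^2\le\frac14\Delta_{t-1,i}^2+\frac14(z_{t,i}-z_{t-1,i})^2$. Summing yields $\sum_{t=1}^T\sum_i\Delta_{t,i}^2\le(D+Q)/3$. Each rounding error is at most half a grid width, so

$$Q'\le(D+Q)/12.\tag{8}$$

Let $u$ minimize $f$ on $\mathcal X$. We have $x_t-v_t=t(\hat z_t-\hat z_{t-1})/\alpha_t$ and $t^2\le2\alpha_t$. Smoothness, followed by convexity, gives

$$\begin{aligned}\alpha_tf(x_t)&\le\alpha_t\big(f(v_t)+\langle\nabla f(v_t),x_t-v_t\rangle\big)+\tfrac1D\|\hat z_t-\hat z_{t-1}\|^2\\&\le\alpha_{t-1}f(x_{t-1})+tf(u)+t\langle\nabla f(v_t),\hat z_t-u\rangle+\tfrac1D\|\hat z_t-\hat z_{t-1}\|^2.\end{aligned}$$

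Sum over $t$, apply (7) with $g=\frac{tD}{21}\nabla f(v_t)$, and use $\sum_t\|\hat z_t-\hat z_{t-1}\|^2\le3Q+6Q'$. By (8),

$$D\alpha_T\big(f(x_T)-f(u)\big)\le21\Big(\frac D2-\frac Q4+Q'\Big)+3Q+6Q'\le\frac{51}4D.$$

The regret is therefore at most $26/T^2$.

### B.3 The number of bins

Fix a coordinate and omit its index. There are integers $j_t\ge0$ and $k_t$ with

$$\Delta_t=2^{j_t-1}\Delta_{t-1},\qquad\hat z_t-\hat z_{t-1}=k_t\Delta_{t-1}/2.\tag{9}$$

Step 3 gives $|\hat z_t-\hat z_{t-1}|\le\Delta_t/2+4\Delta_t+\Delta_{t-1}/2\le5.5\,\Delta_t$. Hence $|k_t|\le5.5\cdot2^{j_t}$.

Call a pair of integers $(j,k)$ with $j\ge0$ and $|k|\le5.5\cdot2^j$ a *letter* of *cost* $1+j$. There are at most $12\cdot2^j$ letters of this cost. The cost of a word is the sum of the costs of its letters. The generating function that counts words by cost is thus dominated coefficientwise by

$$\Big(1-\frac{12\xi}{1-2\xi}\Big)^{-1}=1+\sum_{l\ge1}12\cdot14^{l-1}\xi^l.$$

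For every integer $\tau\ge0$, there are therefore at most $14^\tau$ words of cost at most $\tau$, including the empty word.

Since $\Delta_t\le\Delta_0$, we have $j_1+\dots+j_t\le t$. The word $(j_1,k_1)\cdots(j_t,k_t)$ of a coordinate thus has cost at most $2t$. By (9), coordinates with the same word are in the same bin. So there are at most $14^{2t}=196^t$ bins after round $t$. This completes the proof of Theorem 2(a). ∎

### B.4 Embeddings with several nonzero entries

**Lemma 4.** *For every integer $\tau\ge0$, all queries of Algorithm 1 lie in $\operatorname{range}(S^\top)$ for a matrix $S$ with at most $14^\tau T$ rows and at most $2+4T/(\tau+1)$ nonzero entries per column.*

*Proof.* Parse the length-$T$ word of each coordinate as follows. The first letter is a *head*. The longest run of subsequent letters with total cost at most $\tau$ is its *body*, which may be empty. The next letter is a new head, and so on. A body together with the following head costs at least $\tau+1$, and the whole word costs at most $2T$. Hence there are at most $1+2T/(\tau+1)$ heads.

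Index the rows of $S$ by pairs $(h,\omega)$, where $1\le h\le T$ and $\omega$ is a word of cost at most $\tau$. Suppose coordinate $i$ has a head at time $h$ with body $\omega$. Put $\hat z_{h,i}-\hat z_{h-1,i}$ in row $(h,\emptyset)$ of column $i$. If $\omega$ is nonempty, also put $\Delta_{h,i}$ in row $(h,\omega)$. All other entries are zero.

If time $t$ falls in this body, then (9) gives

$$\hat z_{t,i}-\hat z_{t-1,i}=\Delta_{h,i}\,\phi(\omega,t-h)$$

for a function $\phi$ that does not depend on $i$. Consequently, $\hat z_t-\hat z_{t-1}$ equals row $(t,\emptyset)$ plus the sum of $\phi(\omega,t-h)$ times row $(h,\omega)$, taken over all pairs with $h<t\le h+|\omega|$. All increments, and hence all queries, lie in $\operatorname{range}(S^\top)$. ∎

*Proof of Theorem 2(b).* Put $K_0=s\ln(ed/s)$. If $q\ge K_0$, run Algorithm 1 with $T=q\ge K/2$. Since $v_1=0$, it makes at most $q$ nonzero queries. Otherwise $K_0>K/2$, and it suffices to reach regret $O(1/K_0^2)$ with no exempt queries. There are three cases.

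- **$d<196$.** Query $0$, and then a vertex $x$ of $\mathcal X$ that minimizes $\langle\nabla f(0),x\rangle$. Both points lie in the target space of a $1\times D$ sign matrix. Smoothness and convexity give regret at most $1/2$. This suffices because $K_0\le d<196$.
- **$d\ge196$ and $s<8$.** Use part (a) with $T=\lfloor\log_{196}d\rfloor=\Omega(K_0)$.
- **$d\ge196$ and $s\ge8$.** Take $\tau=\lfloor\log_{28}(d/s)\rfloor$ and $T=\lfloor s/8\rfloor(\tau+1)$. The matrix in Lemma 4 has at most $s\,28^\tau\le d$ rows and at most $2+s/2\le s$ nonzero entries per column. Since $\tau+1\ge\ln(ed/s)/5$, we have $T\ge K_0/80$. Part (a) gives the regret bound. ∎

## Appendix C. Remaining proofs

### C.1 Proof of Corollary 1

The upper bound follows from Theorem 2(a), together with the fact that $S=I$ permits all queries when $d=D$.

For the lower bound, let $d\le c'D/\ln^4D$ for a sufficiently small absolute constant $c'$. Then $\ln(ed)\le2\ln D$, so Theorem 1 applies with $s=1$ and $q=0$. A method with expected regret at most $\varepsilon$ on every function must satisfy $\varepsilon\ge0.99c/\ln^2(ed)$. For small $\varepsilon$, this gives $d\ge e^{c''/\sqrt\varepsilon}$ with an absolute constant $c''>0$. ∎

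### C.2 Proof of Proposition 1

(a) Take $f(x)=\|x-u\|^2/(2D)$ with $u$ uniform on $\{\pm1\}^D$. The expected squared distance from $u$ to an independent $d$-dimensional subspace is $D-d$. Some fixed $u$ attains at least this average.

(b) Run Algorithm 1 with $T=d$. All queries lie in $\operatorname{span}(\hat z_1,\dots,\hat z_d)$.

(c) Let a hat denote coordinatewise rounding to $d$ equally spaced points of $[-1,1]$, including both endpoints. Each rounding error is at most $\eta=1/(d-1)$. Starting from $z_0=0$, set

$$z_t=\operatorname{clip}\big(z_{t-1}-\tfrac D6\nabla f(\hat z_{t-1})\big).$$

Let $u$ minimize $f$ on $\mathcal X$. We have $\|\hat z_t-\hat z_{t-1}\|^2\le3\|z_t-z_{t-1}\|^2+6D\eta^2$. Smoothness, convexity, and (7) then give

$$\begin{aligned}D\big(f(\hat z_t)-f(u)\big)&\le D\langle\nabla f(\hat z_{t-1}),\hat z_t-u\rangle+\tfrac12\|\hat z_t-\hat z_{t-1}\|^2\\&\le3\|z_{t-1}-u\|^2-3\|z_t-u\|^2+9D\eta^2.\end{aligned}$$

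Averaging over $t=1,\dots,(d-1)^2$ shows that the best of the points $\hat z_t$ has regret at most $12\eta^2$. The method returns that point. ∎
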